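# The maximal number of causal pieces in spiking neural networks with high-dimensional inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal pieces are the counterpart, for single-spike neural networks, of the linear regions of ReLU networks. For a network with $L$ layers of width $N$ and $N$ inputs, the known upper bounds on their number are of size $N^{2LN}$, whereas the known deep constructions give $2^{\mathcal O(LN)}$. We determine the leading term of the logarithm of the maximal number for every architecture whose layers have comparable widths. The result holds for non-leaky integrate-and-fire neurons with exponential synapses and for the ReLU-type response model, and the answer is an explicit recursion in the widths. One square layer has $N^{(3/2+o(1))N}$ pieces at maximum, and in a deep network of constant width the factor per layer approaches $N^{2N/3}$. Without inhibitory synapses, the average factor is $N^{N/2}$. The upper bound rests on a sharp trade-off between the number of spike orders that enter a layer and the number that can leave it.

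## 1 Introduction

In a single-spike neural network (SNN), a neuron is influenced only by the spikes that reach it before it fires. The inputs that produce the same pattern of influence form a *causal piece* [2]. The number $\mathfrak C(\Phi)$ of causal pieces of a network $\Phi$ limits how well it can approximate, and piece counts at initialisation correlate with training success [2]. How large can this number be?

Dold, Elbrächter and Petersen [1] give two upper bounds for a network with widths $N_0,\dots,N_L$. The first is a product of poly-Bernoulli numbers and holds for general neuron models. The second uses hyperplane arrangements. It covers the non-leaky integrate-and-fire (nLIF) neuron with exponential synapses and the ReLU-type response neuron, and it is polynomial in the width when the input dimension $N_0$ is fixed.

In applications such as image classification, however, the input layer is about as wide as the hidden layers [5, 6]. If all widths equal $N$, both bounds are $N^{(2L+o(1))N}$, while the deep constructions in [1, 3] give $2^{\mathcal O(LN)}$ pieces. This leaves open even whether an additional layer can contribute a superexponential factor.

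We settle this regime on the logarithmic scale. Let $d_\ell=\min_{r\le\ell}N_r$, and define

$$
c_0=N_0,\qquad c_\ell=\min\Big\{d_\ell,\ \frac{N_{\ell-1}+d_{\ell-1}-c_{\ell-1}}{2}\Big\}. \tag{1}
$$

For fixed depth and widths of order $N$, the maximum $\mathfrak C_{\max}$ over all weights satisfies (Theorem 6.1):

> **nLIF+Exp. / ReLU-type:**
> $$\log \mathfrak C_{\max}=(c_0+c_1+\dots+c_L)\log N+o(N\log N).$$

Three special cases show what the recursion means.

- **Constant width.** The ratios $c_\ell/N$ are $1,\frac12,\frac34,\frac58,\dots$ and converge to $\frac23$. Their sum is $\frac{2L}{3}+\frac89+\frac19(-\frac12)^L$.
- **One layer.** The exponent is $N_0+\min\{N_1,N_0/2\}$. The poly-Bernoulli bound has exponent $N_0+N_1$, so it is attained to leading order precisely when $N_1\le N_0/2+o(N)$.
- **Wide hidden layers.** If all layers after the input have width at least $2N_0$, the exponent is $(L+\frac12)N_0$. Widening by a further constant factor gains nothing on this scale.

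In each case, a layer contributes order $N\log N$ to the logarithm of the count. By comparison, a ReLU layer of width $N$ has at most $2^N$ activation patterns.

We also determine the effect of inhibition. For constant width $N$ (Theorem 6.4):

> **Nonnegative weights:**
> $$\log \mathfrak C^+_{\max}=\big(\lfloor L/2\rfloor+1+o(1)\big)N\log N.$$

| | $L=1$ | $L=2$ | $L=3$ | per layer, large $L$ |
|---|---|---|---|---|
| Both upper bounds of [1] | $2$ | $4$ | $6$ | $2$ |
| Any model, upper bound (Proposition 4.1) | $2$ | $3$ | $4$ | $1$ |
| **nLIF / ReLU-type, exact** | $3/2$ | $9/4$ | $23/8$ | $2/3$ |
| **Nonnegative weights, exact** | $1$ | $2$ | $2$ | $1/2$ |

**Table 1.** Coefficient of $N\log N$ in the logarithm of the number of causal pieces, for $N_0=\dots=N_L=N$.

The main step is an inequality for one layer with $n$ inputs. Fix the order $a$ of the incoming spikes, and let their times vary in an affine subspace of dimension $d$. Let $K_d(a)$ be the largest number of ways in which the outgoing spikes can then fall between the incoming ones. Hyperplane counting gives $K_d(a)\le N^{d+o(N)}$, and this can be attained for an individual $a$. We prove (Theorem 5.5):

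> $$\sum_a K_d(a)^2\le N^{\,n+d+o(N)}.$$

Thus a layer that is fed many different spike orders can subdivide each of them less. This is the origin of the term $-c_{\ell-1}$ in (1).

All results concern the maximum over the weights, in networks without delays. They do not describe randomly initialised or trained networks, and we do not determine the second-order term.

## 2 Related work

Causal pieces were introduced by Dold and Petersen [2], following region counts for small spiking networks in [4]. Singh, Montúfar and Kutyniok [3] study ReLU-type neurons with positive weights. They prove hyperplane bounds, count the regions of shallow networks with shared weights exactly, and construct deep networks with exponentially many regions by folding. They leave negative weights to future work.

The closest work is [1], which allows weights of both signs. Both [1] and [3] use that the causal sets of a layer are prefixes of the presynaptic spike order. We take from [1] the tracking of the bottleneck dimension and the scaling limit that transfers constructions to nLIF neurons. Its hyperplane bound multiplies the number of presynaptic orders by the worst-case number of regions for one order. Theorem 5.5 shows that the two factors cannot both be maximal. For the corresponding counts in ReLU networks, see [7, 8].

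Our upper bound uses two ideas from discrete geometry. The first is that a vertex of a polytope is determined by half of its facets, which is Seidel's proof [10] of the asymptotic form of McMullen's upper bound theorem [9]. The second is the random sampling argument of Clarkson and Shor [11]. They do not apply directly to a spiking layer, since a potential is constrained only until the neuron fires and its linear form depends on the unknown spike order. Section 5 deals with these two obstacles.

Our construction uses tangents to a parabola, as in the standard examples of polytopes with many vertices. Auxiliary spikes at fixed times go back at least to Maass [12]. That the order of $N$ spikes can carry $\log_2N!$ bits is the basis of rank order coding [13].

## 3 Background

We write $[n]=\{1,\dots,n\}$ and $s_+=\max\{s,0\}$. Logarithms are natural, and $H$ denotes Shannon entropy. Networks are feedforward, with all connections between consecutive layers, and the input spike times range over $\mathbb R^{N_0}$.

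**Definition 3.1 (Neuron models).** Fix $\vartheta,\tau>0$. A neuron with weights $w_k\in\mathbb R$ and incoming spike times $t_k$ has potential
$$u(t)=\sum_{k:\,t_k<\infty}w_k\,\kappa(t-t_k).$$
Here $\kappa(s)=s_+$ in the **ReLU-type** model and $\kappa(s)=1-e^{-s_+/\tau}$ in the **nLIF** model. The neuron fires at $\inf\{t:u(t)=\vartheta\}$. It is *silent* if this time is $\infty$.

**Definition 3.2 (Causal pieces [1, 2]).** The **causal set** of a firing neuron consists of the neurons of the preceding layer that fire before it. For a silent neuron it is empty. The **causal subnetwork** records the causal sets of the output neurons and, recursively, of every neuron in a recorded set. The **number of causal pieces** $\mathfrak C(\Phi)$ is the number of causal subnetworks that occur as the input varies.

"Before" may be read as $<$ or as $\le$. All our results hold for both conventions.

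Put $z=t$ in the ReLU-type model and $z=e^{t/\tau}$ in the nLIF model, and let $x_k$ be the incoming times in this coordinate. Then $u-\vartheta$ has the sign of

$$
f(z)+\sum_k w_k\,(z-x_k)_+, \tag{2}
$$

where $f(z)=-\vartheta$ or $f(z)=-\vartheta z$, respectively. If the set of spikes arriving strictly before the output is fixed, the transformed output time is an affine function of the $x_k$ [1, Section 3].

We also use the standard sign count [1, Lemma 5.6]: for $h\ge d\ge1$, any $h$ affine functions on $\mathbb R^d$ have at most

$$
\sum_{j\le d}2^j\binom hj\le (2eh/d)^d \tag{3}
$$

sign vectors in $\{-,0,+\}^h$.

## 4 Spike orders in general spiking neuron models

Let all widths be at most $N$. Let $O_0$ be the weak order of the input times. For $\ell\ge1$, let $O_\ell$ be the joint weak order of the spike times in layers $\ell-1$ and $\ell$, with the silent neurons marked. The sequence $(O_0,\dots,O_L)$ determines the causal subnetwork.

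Choose one input for each sequence that occurs, and draw one of these inputs uniformly at random. With $h_\ell=H(O_\ell\mid O_0,\dots,O_{\ell-1})$, the chain rule gives

$$
\log\mathfrak C(\Phi)\le h_0+\dots+h_L. \tag{4}
$$

Let $\pi_\ell$ be the permutation that sorts the spike times of layer $\ell$, with ties broken by index.

**Proposition 4.1 (Order bound).** For any neuron model without delays,

$$
h_\ell\le H(\pi_\ell)+\mathcal O(N)\le \log N_\ell!+\mathcal O(N). \tag{5}
$$

In particular, $\mathfrak C(\Phi)\le e^{\mathcal O(LN)}\prod_{\ell=0}^L N_\ell!$.

*Proof.* Given $O_{\ell-1}$ and $\pi_\ell$, we recover $O_\ell$ by specifying how the two sorted lists are merged, which neighbours are tied, and which entries are infinite. This takes $\mathcal O(N)$ bits. For $\ell=0$ there is only one list. ∎

For comparable widths, the poly-Bernoulli product has logarithm $\sum_\ell(N_{\ell-1}+N_\ell)\log N+o(N\log N)$. It therefore counts the order of each hidden layer twice. Going below (5) requires the neuron dynamics.

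## 5 Derivation of the square-sum bound

### 5.1 Adaptive hyperplane queries

We first isolate Seidel's observation [10].

**Lemma 5.1.** Let $g_1,\dots,g_k$ be affine functions on a $k$-dimensional affine space whose only common zero is $v$. Write an affine function $\varphi$ as $\varphi(v)+\sum_t\mu_tg_t$. Let $D\subseteq[k]$ be such that the $\mu_t$ with $t\in D$ are all negative (all positive). Let $P\ni v$ be a set on which $g_t\le0$ for $t\in D$ and $g_t=0$ for $t\notin D$. Then $v$ is the unique minimiser (maximiser) of $\varphi$ on $P$.

*Proof.* On $P$ we have $\varphi-\varphi(v)=\sum_{t\in D}\mu_tg_t$. All terms have the same sign, and they vanish simultaneously only at $v$. ∎

We only consider finitely many systems $(g_t)$ at a time. We can therefore fix a *generic* linear function $\varphi$, for which no coefficient $\mu_t$ is zero.

**Definition 5.2 (Schedule).** Fix integers $B\ge2$ and $T\ge0$. A **schedule** on $\mathbb R^n$ with horizon $T$ is a finite collection of **queries**. Each query has a fixed integer start $t_0$ and end $t_1$ with $0\le t_0<t_1\le T$, and a fixed **rate** $\rho\in\{1,2\}$. It consists of a list of $B^{\rho(t_1-t_0)}$ affine functions, and its **answer** at a point is their sign vector. The list may depend on the answers to all queries that end at or before $t_0$.

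A point is **admissible** if none of the functions queried at it vanishes there, and each query of rate $2$ has at most one positive sign.

The next lemma says that each unit of time costs a factor $B^n$, however the queries overlap. Queries whose answers are almost entirely negative can be processed twice as fast as general ones.

**Lemma 5.3.** In a schedule with $Q$ queries, the admissible points produce at most $2^{\mathcal O_T(n+Q)}B^{Tn}$ different collections of answers.

*Proof.* Choose an admissible point for each collection, and a cube containing these points in its interior. Perturb the constant term of every occurrence of a function, independently and slightly. The chosen points keep their answers, and we obtain *general position*: functions that vanish at a common point have linearly independent gradients. Here and below we include the $2n$ functions defining the cube.

A *trace* at a point $x$ of the cube consists of a collection of answers and the set of functions vanishing at $x$. The answers must agree with the signs at $x$, except that a vanishing function may receive either sign. Each query of rate $2$ must have at most one $+$. We prove the asserted bound for the number of traces of a schedule in general position, by induction on $T$. For $T=0$ there are $3^n$ traces.

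Fix a trace at $x$. The points compatible with its answers form a polytope. This polytope has a vertex $v$ at which all functions vanishing at $x$ vanish. Exactly $n$ functions vanish at $v$. At the cost of a factor $2^n$, it therefore suffices to count traces at such vertices.

Call a query *final* if it ends at $T$. Expand $\varphi$ in the $n$ functions that vanish at $v$. Among those belonging to final queries of rate $2$, *drop* the ones whose coefficient has the more frequent sign, breaking a tie arbitrarily. Split each final query of rate $\rho$ into $B^\rho$ consecutive parts of equal length. For each undropped vanishing function in a final query, *note* the query and the part that contain it.

Suppose that $k_\rho$ vanishing functions lie in final queries of rate $\rho$. There are at most $2^{n+Q}$ multisets of noted queries. For each, the number of choices of parts is at most
$$B^{k_1+2\lfloor k_2/2\rfloor}\le B^n .$$

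Fix the notes. Form a schedule with horizon $T-1$ from the non-final queries and the distinct noted parts. A part keeps its start and rate, and now ends at $T-1$. Parts with start $T-1$ are single functions and are omitted. The new schedule is in general position and has at most $Q+n$ queries. The trace at $v$ restricts to a trace of it.

Fix this restricted trace as well. It determines the lists of all final queries. Together with the notes, it determines a set $Z$ of functions vanishing at $v$ that contains all undropped ones.

Let $S$ be a uniformly random subset of the functions in the final queries of rate $2$. At most $Q$ of these functions are positive at $v$. So with probability at least $2^{-n-Q}$, the set $S$ contains all dropped functions and no function that is positive at $v$. In that event, Lemma 5.1 shows that $v$ is the unique minimiser or the unique maximiser of $\varphi$ on
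$$\{y:\ g(y)=0\ \text{ for } g\in Z,\quad g(y)\le0\ \text{ for } g\in S\}.$$
Each $S$ accounts for at most two points, so at most $2^{n+Q+1}$ vertices $v$ are possible. Finally, $v$ determines the answers to the final queries up to $2^n$ choices.

The number of traces is thus at most $2^{\mathcal O(n+Q)}B^n$ times the bound for horizon $T-1$ and $Q+n$ queries. ∎

### 5.2 The bound for one layer

**Definition 5.4 (First crossings).** Consider $M$ functions of the form (2) with $n$ inputs, affine parts $f_i$ and weights $w_{ik}$. An **ordering** is a bijection $a$ from the **ranks** $\{0,\dots,n-1\}$ to $[n]$. Its cone is
$$C_a=\{x\in\mathbb R^n:x_{a(0)}\le\dots\le x_{a(n-1)}\}.$$
The **test** of neuron $i$ at rank $j$ is the affine function
$$g^a_{ij}(x)=f_i(x_{a(j)})+\sum_{k<j}w_{i,a(k)}\,(x_{a(j)}-x_{a(k)}).$$
Put $\beta_i^a(x)=\min\{j:g^a_{ij}(x)\ge0\}$, with $\min\emptyset=\infty$. Let $K_d(a)$ be the largest number of values that the vector $\beta^a$ takes on $F\cap C_a$, over all affine subspaces $F$ of dimension at most $d$.

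On $C_a$, the test $g^a_{ij}$ is the value of (2) at the arrival of rank $j$.

**Theorem 5.5 (Square-sum bound).** Uniformly over all such layers with $M\le2N$ and $d\le n\le 2N$,
$$\sum_aK_d(a)^2\le N^{\,n+d+o(N)}.$$

We represent each value of $\beta^a$ by a vertex of a polytope and encode this vertex in two ways, once given $a$ and once together with $a$. If the potentials rarely exceed the threshold again after reaching it, Lemma 5.1 shortens the first encoding. If they often do, the crossings can be located while $a$ is being sorted, which shortens the second. We make this distinction separately for each neuron and each time scale.

*Proof.* Fix an integer $\lambda\ge2$, and put $R=\lambda^2$ and $B=\lceil(2N)^{1/R}\rceil$. Constants in $\mathcal O(\cdot)$ may depend on $\lambda$, whereas $C$ denotes an absolute constant.

**Step 1: Vertices and contacts.** For each $a$, choose a subspace $F_a$ attaining $K_d(a)$ and one point for each value of $\beta^a$ on $F_a\cap C_a$. Enclose all these points in a cube. Add to each test a small generic constant $\varepsilon_{ij}>0$ that does not depend on $a$. The chosen points keep their values of $\beta^a$, and no $d+1$ tests vanish at a common point of $F_a$.

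For each pair $(a,\beta)$ being counted, choose a vertex $v$ of the polytope cut out of $F_a\cap C_a$ and the cube by
$$g^a_{ij}\le0\quad(j<\beta_i),\qquad g^a_{i\beta_i}\ge0\quad(\beta_i<\infty).$$
The pair $(a,v)$ determines $\beta$ up to $2^d$ choices, since only the vanishing tests are ambiguous.

Let $F'$ be the intersection of $F_a$ with those bounding hyperplanes of $C_a$ and of the cube that contain $v$. Among the displayed tests, choose $\dim F'\le d$ whose only common zero in $F'$ is $v$. We call their index pairs $(i,j)$ the **contacts**. The signs of the coefficients of $\varphi|_{F'}$ divide the contacts into two classes.

For a contact $(i,j)$, call a rank $j'$ **violated** if $g^a_{ij'}(v)>0$. No violated rank precedes $j$.

**Step 2: Scales and types.** Write ranks with $R$ digits in base $B$, most significant first. An **$r$-block** is the set of ranks with given first $r$ digits. Its **children** are the $(r+1)$-blocks inside it, indexed by the next digit. Let $A_r$ be the map that assigns to each input the $r$-block containing its rank.

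For a contact $(i,j)$, let $W_r$ be the $r$-block containing $j$. Call a level $r\in\{0,\dots,R-1\}$ **rich** if more than $\log^2N$ children of $W_r$ contain a violated rank. Otherwise call digit $r+1$ of the contact **thin**. We attach three kinds of auxiliary data to the vertex.

*Filters.* For a thin digit, consider its differences from the indices of the other children that contain a violated rank. These differences have $\mathcal O(\log^3N)$ prime factors in total, so some prime of size $\mathcal O(\log^4N)$ divides none of them. The residue class of the digit modulo this prime is its **filter**. Looking at the first digit in which two ranks differ gives:

**(F)** Suppose that each of the first $r$ digits of a violated rank either equals the corresponding digit of $j$, or is in a thin position and lies in the filter. Then this rank belongs to $W_r$.

*A sample.* There is a set $G\ni0$ of $\mathcal O(B/\log N)$ digits with the following property. For every contact and every rich level $r$, some child of $W_r$ with index in $G$ contains a violated rank. Indeed, $\lceil2B/\log N\rceil$ random digits fail any one of these $\mathcal O(N)$ requirements with probability at most $N^{-2}$.

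Call a rank **sampled** if one of its digits lies in $G$. There are $\mathcal O(N/\log N)$ sampled ranks, so the restriction of $a$ to them has $e^{\mathcal O(N)}$ possible values.

*Peaks.* Let $I$ be a nonempty $r$-block whose $r$-th digit lies in $G$, so that all its ranks are sampled. For $j\in I$, the function $g^a_{ij}$ is determined by $A_r$ and the sampled values of $a$. Among these functions, let the **peak** of neuron $i$ in $I$ be the first that is largest at $v$. It is positive at $v$ exactly when $I$ contains a violated rank of neuron $i$.

For $j,j'\in I$, the difference $g^a_{ij}-g^a_{ij'}$ involves only the coordinates $x_{a(k)}$ with $k\in I$, because all earlier coordinates cancel. Given $A_r$ and the sampled values, all peaks in $r$-blocks are therefore determined by the signs of $\mathcal O(N^3)$ known affine functions of $\mathcal O(N/\log N)$ variables. By (3), the table of these peaks belongs to a known list of length $e^{\mathcal O(N)}$.

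The **type** of the vertex consists of:

- the bounding hyperplanes used to define $F'$, with those of $C_a$ named by their ranks;
- the neurons of the contacts, listed in nondecreasing order;
- the sign class, rich levels and filters of each contact;
- the set $G$ and the values of $a$ at the sampled ranks;
- for each $r\in[R]$, the position of the table of peaks in its list.

There are $e^{\mathcal O(N\log\log N)}$ types. Fix one. Let $\sigma$ be the total number of thin digits of all contacts, and let $V(a)$ be the number of vertices of this type for the ordering $a$. With the type fixed, $A_r$ determines all peaks in $r$-blocks.

**Step 3: Encoding $v$ given $a$.** Declare one of the two sign classes *dropped* and the other *kept*. We claim:

**(D)** The vertex $v$ is determined by $a$, the ranks of the kept contacts, and the non-thin digits of the dropped contacts.

To see this, work in $F'$ and impose $g^a_{ij}=0$ for each kept contact. For each dropped contact $(i,j)$, impose $g^a_{ij'}\le0$ for all ranks $j'$ that have the given non-thin digits and whose thin digits lie in the filters. These ranks include $j$. By (F) with $r=R$, none of them is violated, so $v$ satisfies all the constraints. Lemma 5.1 now identifies $v$.

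Dropping the class with more thin digits gives

$$
V(a)\le B^{Rd-\sigma/2}. \tag{6}
$$

**Step 4: Encoding $a$ and $v$ together.** We show that

$$
\sum_aV(a)\le e^{\mathcal O(N)}B^{Rn+\sigma/2+C\lambda N}. \tag{7}
$$

We *write down* some digits and obtain the others from a schedule with horizon $R+\lambda+1$. The schedule depends only on the type and the written digits. Any entry of a query that is undefined, for instance because a block is empty, is taken to be the constant $-1$.

*The ordering.* For $r\in[R-1]$ and each input $k$, run a query of rate $1$ from time $r-1$ to time $r$. It lists the functions $x_k-x_{a(j)}$, where $j$ runs through the first ranks of the children of $A_{r-1}(k)$. We replace $x_k-x_k$ by $1$. These ranks end in the digit $0$, so the type specifies $a(j)$. At an interior point of $C_a$, the answer gives $A_r(k)$. We also write down the last digit of the rank of every input. Then $A_r$ is known by time $r$ for all $r\le R$, and $A_R$ determines $a$.

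*The contacts.* Treat each contact $(i,j)$ in a sequence of steps, starting at position $s=0$. At position $s$, the block $W_s$ is known by time $s+\lambda+1$. While $s<R$, proceed as follows.

**(a)** Suppose that some level in $(s,s+\lambda]$ is rich, and let $r$ be the largest one. Write down an index $\gamma\in G$ such that child $\gamma$ of $W_r$ contains a violated rank. Run a query of rate $1$ from time $s+\lambda+1$ to time $r+\lambda+1$. For each of the $B^{r-s}$ $r$-blocks in $W_s$, it lists the peak of neuron $i$ in child $\gamma$.

These peaks are known at the start because $r+1\le s+\lambda+1$. No violated rank precedes $j$, so the first entry that is positive at $v$ identifies $W_r$. Move to position $r$.

**(b)** Otherwise, let $r$ be the first rich level after $s$, or $r=R$ if there is none. The $q=r-s-1$ digits $s+2,\dots,r$ are thin. Put
$$k=\min\{\lfloor q/2\rfloor,\ R-r\}.$$
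Write down the digits $s+1,\dots,r-2k$ and $r+1,\dots,r+k$ of $j$.

If $k>0$, then $r$ is rich. Write down $\gamma$ as in (a), and run a query of rate $2$ from time $r+\lambda+1$ to time $r+k+\lambda+1$. For each of the $B^{2k}$ $r$-blocks in $W_{r-2k}$, it lists the peak of neuron $i$ in child $\gamma$ if the last $2k$ digits of the block lie in their filters, and $-1$ otherwise. By (F), exactly one entry is positive at $v$, and it identifies $W_r$.

For both $k=0$ and $k>0$, move to position $r+k$. This step writes at most $q-k+2$ digits.

The last step of every contact is of kind (b), since rich levels are smaller than $R$. For a *dropped* contact we shorten this last step. We omit the query and write only digit $s+1$ and the $k$ digits after digit $r$. All omitted digits are thin, so (D) still recovers $v$.

*The number of written digits.* Two consecutive steps advance the position by more than $\lambda$ or reach $R$. Each contact therefore has at most $2\lambda+2$ steps.

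A step (a) writes one digit. A step (b) other than the last has $k=\lfloor q/2\rfloor$, so it writes at most $q/2+3$ digits. The last step writes at most $q-k+2$ digits if the contact is kept and $k+1$ if it is dropped. The mean of these two numbers is at most $q/2+3$.

The values of $q$ over all steps and contacts sum to at most $\sigma$. Averaging over the two choices of the dropped class, we find that one choice writes at most
$$n+\sigma/2+3(2\lambda+2)d$$
digits. This choice, and the start, end and rate of every query, depend only on the type.

*The number of answers.* Subtract from all queried peaks a positive constant smaller than every positive value of a test at one of the finitely many vertices. An interior point of $C_a$ close enough to $v$ is then admissible and gives the answers described above. There are $\mathcal O(N)$ queries. For fixed written digits, Lemma 5.3 bounds the number of collections of answers by $e^{\mathcal O(N)}B^{(R+\lambda+1)n}$. The written digits and the answers determine $(a,v)$, which proves (7).

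**Step 5: Conclusion.** When we multiply (6) and (7), the quantity $\sigma$ cancels:
$$\sum_aV(a)^2\le e^{\mathcal O(N)}B^{R(n+d)+C\lambda N}\le e^{\mathcal O(N)}N^{\,n+d+CN/\lambda}.$$
By Step 1, $K_d(a)$ is at most $2^d$ times the sum of $V(a)$ over all types. The Cauchy–Schwarz inequality gives
$$\sum_aK_d(a)^2\le e^{\mathcal O(N\log\log N)}N^{\,n+d+CN/\lambda}.$$
Since $\lambda$ was arbitrary, the theorem follows. ∎

A stronger bound holds when potentials never return below the threshold.

**Proposition 5.6.** Let $M,n\le2N$. Consider the points $x\in C_a$ at which $g^a_{i0}(x)<0$ and $g^a_{ij}(x)\ge0$ for all $i$ and all $j\ge\beta^a_i(x)$. As $a$ and $x$ vary, they give at most $N^{n+o(N)}$ pairs $(a,\beta^a(x))$.

*Proof.* Use the same digits, and choose one point for each pair. By adding a small positive constant to all tests and moving each point slightly into the interior of its cone, we may assume that no test or comparison vanishes.

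Fix the values of $a$ at the ranks ending in $0$, which allows $e^{o(N)}$ choices. Obtain $A_r$ by time $r$ as in Step 4.

Let $j_i$ be the last rank at which neuron $i$ has a negative test. For $r\in[R-1]$, run a query of rate $1$ from time $r$ to time $r+1$. It lists the tests of neuron $i$ at the first ranks of the children of the $(r-1)$-block containing $j_i$. These functions are determined by $A_r$ and the fixed values of $a$. The last negative one identifies the $r$-block containing $j_i$, where empty children are represented by the constant $1$.

Write down the last digits of the $j_i$ and of the input ranks. Lemma 5.3 bounds the number of pairs by $e^{\mathcal O(N)}B^{Rn+n+M}\le e^{\mathcal O(N)}N^{n+4N/R}$, and $R$ is arbitrarily large. ∎

## 6 Sharp bounds for nLIF and ReLU-type networks

**Theorem 6.1.** Fix $L\ge1$, $\nu>0$ and one of the two models in Definition 3.1. Let $\nu N\le N_0,\dots,N_L\le N$, and let $\mathfrak C_{\max}$ be the maximum of $\mathfrak C(\Phi)$ over networks with these widths. Then, uniformly in the widths as $N\to\infty$,
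$$\log\mathfrak C_{\max}=(c_0+\dots+c_L)\log N+o(N\log N),$$
with $c_\ell$ given by (1).

We prove the two inequalities in the next two subsections.

### 6.1 Upper bound

**Lemma 6.2.** For $\ell\in[L]$, and up to additive errors $o(N\log N)$,
$$h_\ell\le d_\ell\log N,\qquad h_{\ell-1}+2h_\ell\le(N_{\ell-1}+d_{\ell-1})\log N.$$
If the weights are nonnegative, then also $h_{\ell-1}+h_\ell\le N_{\ell-1}\log N$, with the same error.

*Proof.* First crossings do not record the order of outputs that fall between the same two inputs. To capture it, put $k=\lceil\log N\rceil$ and add $p=\lfloor N/k\rfloor+1$ artificial inputs of weight zero, which we call *probes*.

Place a probe at every $k$-th entry of the sorted list of finite spike times in layer $\ell$. At least one probe remains. Place the remaining probes, and all silent neurons of layer $\ell-1$, at a common time after all finite spikes of both layers. This does not change any potential up to that time.

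In transformed coordinates we obtain a random point $x\in\mathbb R^n$, where $n=N_{\ell-1}+p$. Let $a$ be its ordering, with ties broken by index, and let $\beta=\beta^a(x)$.

The function (2) is negative up to the first arrival and affine between arrivals. So neuron $i$ has fired by the arrival of rank $j$ exactly when $\beta_i\le j$. To recover $O_\ell$ from $(O_{\ell-1},a,\beta)$, it suffices to specify the ties among the coordinates of $x$, the outputs that coincide with a coordinate, and the weak order of the outputs in each open interval delimited by the probes. Each such interval contains fewer than $k$ outputs, so there are $e^{\mathcal O(N\log\log N)}$ choices.

Now condition on $O_0,\dots,O_{\ell-1}$. The ordering $a$ then has at most $n^p=e^{\mathcal O(N)}$ values. All causal sets up to layer $\ell-1$ are fixed. The finite transformed times of that layer are therefore obtained by composing fixed affine maps through spaces of dimensions at most $N_0,\dots,N_{\ell-1}$. Hence $x$ lies in a fixed affine subspace of dimension at most $d=d_{\ell-1}+p$. It follows that

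$$
h_\ell\le H(\beta\mid a,O_0,\dots,O_{\ell-1})+o(N\log N)\le \mathbb E\log K_d(a)+o(N\log N). \tag{8}
$$

By (3), $\log K_d(a)\le d\log N+\mathcal O(N)$. Together with (5) and $p=o(N)$, this gives the first inequality.

Since $a$ determines $\pi_{\ell-1}$, (5) gives $h_{\ell-1}\le H(a)+\mathcal O(N)$. By Jensen's inequality,
$$H(a)+2\,\mathbb E\log K_d(a)=\mathbb E\log\frac{K_d(a)^2}{\Pr(a)}\le\log\sum_aK_d(a)^2 .$$
Theorem 5.5 and (8) now give the second inequality.

With nonnegative weights, potentials are nondecreasing, so Proposition 5.6 applies to $x$. By (8), $h_{\ell-1}+h_\ell\le H(a,\beta)+o(N\log N)$, which gives the third inequality. ∎

*Proof of the upper bound in Theorem 6.1.* Put $S_\ell=(h_0+\dots+h_\ell)/\log N$ and $S_{-1}=0$. By (5), $S_0\le N_0+o(N)$. By Lemma 6.2,
$$S_\ell\le\min\Big\{S_{\ell-1}+d_\ell,\ \frac{S_{\ell-1}+S_{\ell-2}+N_{\ell-1}+d_{\ell-1}}2\Big\}+o(N).$$
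The minimum is nondecreasing in $S_{\ell-1}$ and $S_{\ell-2}$. The partial sums of the $c_\ell$ satisfy the same recursion with equality and without the error term. Induction gives $S_L\le c_0+\dots+c_L+o(N)$, and (4) completes the proof. ∎

### 6.2 Matching lower bound

We construct a ReLU-type network, which Appendix A transfers to the nLIF model. Unused neurons have zero weights.

Put $m=\lfloor N/\log N\rfloor$. The *local time* of layer $\ell$ is $t-\ell/2$. The local times $1,\dots,(L+1)m$ are called **slots**. They are divided into consecutive **phases** $0,\dots,L$ of $m$ slots each.

Every layer contains $\mathcal O(m)$ **clocks**, which fire at the local times $\frac18,\frac38,\frac58,\dots,(L+1)m+\frac78$. In layer $0$ they are inputs held fixed. In later layers, each clock has a single positive weight, from the first clock of the preceding layer.

**Lemma 6.3 (Read-out).** Fix a phase, a neuron of layer $\ell+1$, and its weights from the non-clock neurons. Consider a set of inputs for which every spike of those neurons is within $\frac18$ of a slot. Suppose that, for each slot $b$ of the phase, these spikes contribute $s_b+\alpha_b(t)$ to the potential on $I_b=[b+\frac38,b+\frac58]$, in the local time of layer $\ell$. Here $\alpha_b$ is affine and independent of the input, and the *score* $s_b$ is independent of $t$.

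Then the weights from the clocks can be chosen with the following property. If $|s_b|<\frac18$ and all earlier scores in the phase are at most $-\frac14$, the neuron fires at its own local time $b-s_b$, with positive slope.

*Proof.* The clocks can contribute any continuous function that vanishes up to the first clock and is affine between consecutive clocks. Choose it so that the potential on each $I_b$ of the phase equals $\vartheta+s_b+(t-b-\frac12)$. Give it a large negative value at all other clock times after the first.

The other contributions are bounded, so the potential is below threshold within $\frac18$ of every slot. Elsewhere it is affine between consecutive clocks. Under the stated condition on the scores, it first reaches $\vartheta$ at $t=b+\frac12-s_b$. ∎

*Proof of the lower bound in Theorem 6.1.* We arrange the non-clock neurons of each layer in **columns** of $m$ neurons, and the columns in **groups**. Each group in layer $\ell$ has a *leading* column and a phase with index at most $\ell$.

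A *placement* of a group is a bijection $\pi$ from $[m]$ to the slots of its phase. An input *realises* it if neuron $i$ of each column of the group fires at $\pi(i)$ plus an *offset* of absolute value less than $\frac18$.

Some columns are declared *free*. The *control* of a free leading column is its vector of offsets. The control of a free non-leading column is its vector of offsets minus that of the leading column. We maintain the following property.

**(P$_\ell$)** For all placements of the groups in layers $0,\dots,\ell$, and all sufficiently small values of the controls in layer $\ell$, some input realises these placements and controls.

In layer $0$, each column is free and forms its own group in phase $0$. We build layer $\ell+1$ from three components, using Lemma 6.3 and a large constant $\Lambda$.

*(i) A group from one free non-leading column.* Let $z$ be its control. The new group has one free column and lies in phase $\ell+1$. Its neuron $i$ receives weight $\Lambda$ from neuron $i$ of the given column, and weight $-\Lambda$ from neuron $i$ of the corresponding leading column. Throughout phase $\ell+1$ these contribute $-\Lambda z_i$, so we may take
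$$s_b=b-\Lambda z_i.$$
Choosing $\Lambda z_i=\pi(i)+\xi_i$ realises any placement $\pi$ with any small offsets $\xi_i$.

*(ii) A group from two free leading columns of the same phase.* The new group lies in that phase. Let $X_b$ be $\Lambda$ times the sum of the offsets of the first column over the slots up to $b$. Define $Y_b$ in the same way from the second column. For fixed placements, $(X_b,Y_b)_b$ is an invertible linear function of the two controls.

A column has exactly one spike in each slot of its phase. A common weight $w$ from all neurons of the first column therefore contributes $-wX_b/\Lambda$ on $I_b$, plus an affine function of $t$ that does not depend on the placement. The same holds for the second column. So we can give neuron $i$ of the new leading column, and of an optional second column, the scores
$$s_b=2iX_b-Y_b-i^2,\qquad s'_b=s_b+\tfrac12(X_b-i).$$

To realise a placement $\pi$, take $(X_b,Y_b)=(j,j^2)$ with $j=\pi^{-1}(b)$. Then
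$$s_b=-(j-i)^2,\qquad s_b'=-(j-i)^2+\tfrac12(j-i).$$
Both scores vanish for $i=j$ and are at most $-\frac12$ otherwise. Perturbing $(X_b,Y_b)$ by a small $(\xi,\eta)$ gives the leading neuron $j$ the offset $\eta-2j\xi$. The second neuron has offset $-\xi/2$ relative to it. These two numbers can be prescribed independently, and we declare both columns free.

*(iii) Doubling.* To a new group we may add a column whose scores are twice those of the leading column. Its offsets are then twice the leading offsets, so its control equals the leading offsets. We declare it free in place of the leading column.

Each free column of layer $\ell$ supplies its control to at most one component. The required controls tend to zero as $\Lambda\to\infty$, uniformly over the finitely many placements. For large $\Lambda$, (P$_\ell$) therefore implies (P$_{\ell+1}$). The weights do not depend on the placements.

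*Counting the groups.* We count columns in units of neurons, ignoring errors $\mathcal O(m)$. These errors cover the clocks, rounding, and one unpaired leading column per phase. We claim that layer $\ell$ can be built with

- $c_\ell$ neurons in leading columns,
- $d_\ell$ neurons in free columns, and
- $q_\ell=\min\{d_\ell,N_\ell-c_\ell\}$ neurons in free non-leading columns.

This holds for $\ell=0$. Given layer $\ell$, fill layer $\ell+1$ in three stages, stopping if it becomes full.

First add leading columns by (i) and (ii). The number of neurons available in this way is
$$q_\ell+\frac{d_\ell-q_\ell}2=\min\Big\{d_\ell,\ \frac{N_\ell+d_\ell-c_\ell}2\Big\},$$
so $c_{\ell+1}$ are added. Next add the second columns of (ii). This brings the total to $\min\{N_{\ell+1},d_\ell\}=d_{\ell+1}$, and all columns so far are free. Finally, apply (iii) to as many groups as space permits. The free non-leading columns then contain
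$$d_{\ell+1}-c_{\ell+1}+\min\{c_{\ell+1},\,N_{\ell+1}-d_{\ell+1}\}=q_{\ell+1}$$
neurons, which proves the claim.

The last clock of each layer fires after all clocks and columns of the preceding layer. Hence all clocks and columns belong to the causal subnetwork. The slot of a non-input neuron can be read from the clocks in its causal set. The slot of an input can be read from the causal sets of the clocks in layer $1$. Different placements thus give different causal subnetworks, and
$$\log\mathfrak C(\Phi)\ge\Big(\frac{c_0+\dots+c_L}{m}-\mathcal O(1)\Big)\log m!=(c_0+\dots+c_L)\log N-\mathcal O(N\log\log N).\qquad∎$$

**Remark.** Appending an output layer of width $o(N)$, as in a classifier, does not change the leading term. By (5), it adds $o(N\log N)$ to the upper bound. One output neuron that fires late keeps all the constructed pieces distinct.

### 6.3 Networks without inhibition

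**Theorem 6.4.** Fix $L\ge1$ and one of the two models. Let $\mathfrak C^+_{\max}$ be the maximum of $\mathfrak C(\Phi)$ over networks with $N_0=\dots=N_L=N$ and nonnegative weights. Then
$$\log\mathfrak C^+_{\max}=\big(\lfloor L/2\rfloor+1+o(1)\big)N\log N.$$

*Proof.* For the upper bound, group the terms of (4) into consecutive pairs and use the last inequality of Lemma 6.2. If $L$ is even, bound the remaining term by (5).

For the lower bound we again use ReLU-type neurons and Appendix A. Put $m=\lfloor N/\log N\rfloor$ and $n=N-m-1$. Each layer has $n$ data neurons and one reference neuron. The reference input is held fixed, and each later reference neuron is driven only by the preceding one.

For even $\ell$, we maintain the following property. Whatever choices were made in earlier layers, the vector of data times in layer $\ell$ can take any value near $(T_\ell,\dots,T_\ell)$, where $T_\ell$ is later than the reference spike. This is clear for $\ell=0$.

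Choose $\delta>0$ so small that all permutations of $(T_\ell+\delta,\dots,T_\ell+n\delta)$ lie in the interior of this neighbourhood. Give data neuron $j$ of layer $\ell+1$ equal positive weights from all data neurons, chosen so that it fires at $T_\ell+(j+\frac12)\delta$ on these inputs. Its causal set contains exactly the first $j$ data spikes, so the causal sets of the layer determine the permutation.

Under small perturbations, the spike time of neuron $j$ is a constant plus the mean of the first $j$ data times. This defines an invertible affine map. Connect data neuron $j$ of layer $\ell+2$ only to data neuron $j$ of layer $\ell+1$. Choose the weights so that, without perturbation, all of them fire at a common later time $T_{\ell+2}$. This restores the property.

All data neurons belong to the causal subnetwork, since they precede the last data spike of the next layer. We obtain $(n!)^{\lceil L/2\rceil}$ pieces.

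If $L$ is even, add $m$ neurons to layer $L-1$ that are driven by the reference neuron and fire at distinct times very close to $T_L$. Each output data spike can be placed independently in any gap between them, which gives a further factor $(m-1)^n$. In both cases the count is $N^{(\lfloor L/2\rfloor+1-o(1))N}$. ∎

## A Appendix: Transfer of the constructions to nLIF neurons

We use the rescaling of [1, Appendix A.1] and check that it remains valid with negative weights.

Choose one input for each of the finitely many pieces counted in Section 6.2 or 6.3. At these inputs, every non-input neuron either has only zero incoming weights or first reaches the threshold with positive slope. The pieces are distinguished by strict inequalities between spike times.

Multiply the input times by $\varepsilon$ and the weights by $\tau/\varepsilon$. In time units of $\varepsilon$, the nLIF response becomes
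$$\frac\tau\varepsilon\big(1-e^{-\varepsilon s_+/\tau}\big),$$
which converges to $s_+$ uniformly on bounded sets as $\varepsilon\to0$.

Suppose that the rescaled spike times of one layer converge to those of the ReLU-type network. Then the potentials of the next layer converge uniformly on every half-line $(-\infty,t]$. Let $T$ be the spike time of one of its ReLU-type neurons. For small $\delta>0$, the potential of this neuron has a maximum strictly below $\vartheta$ on $(-\infty,T-\delta]$, and it exceeds $\vartheta$ at $T+\delta$. Both properties pass to the nLIF neuron for small $\varepsilon$, so it fires within $\delta$ of $T$. Neurons with only zero incoming weights are silent in both models.

By induction over the layers, all finite spike times converge. A single small $\varepsilon$ therefore preserves the finitely many strict inequalities, and the chosen inputs lie in distinct causal pieces of the nLIF network. The signs of the weights are unchanged. ∎
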